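# A Short Analysis of Clipping Algorithms for Non-convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Jin, Fang and Wang (2020) proved that gradient clipping, momentum clipping and their mixtures find an $\varepsilon$-stationary point of an $(L_0,L_1)$-smooth function with $\mathcal O(\Delta L_0\sigma^2\varepsilon^{-4})$ stochastic gradients, for every fixed momentum parameter and small $\varepsilon$. Their proof uses a Lyapunov function, a partition of the iterations, and a recursive estimate of the correlation between gradient and noise. We give a short, self-contained proof that needs none of these. The noise-free part of the momentum stays close to the current gradient on every sample path. After the noisy part is absorbed into a shift of the iterate, the theorem follows by summing one inequality. The same tools prove the deterministic theorem and show that, in that setting, the objective never increases. Both theorems are obtained for all the original parameters, with constants at least as good.

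## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^d}F(x),$$

where $F$ need not be convex, and we look for a point at which $\|\nabla F\|$ is of order $\varepsilon$. In the *deterministic setting* the algorithm can evaluate $\nabla F$. In the *stochastic setting* $F(x)=\mathbb E_\xi f(x,\xi)$, and it can only sample $\nabla f(x,\xi)$.

Clipping limits the length of each step. To explain why this helps, J. Zhang et al. [14] considered functions whose curvature may grow with their gradient.

**Definition 1.1.** A twice differentiable $F$ is *$(L_0,L_1)$-smooth* if $\|\nabla^2F(x)\|\le L_0+L_1\|\nabla F(x)\|$ at every $x$.

For this class, B. Zhang, Jin, Fang and Wang [13] analyzed a framework that combines clipping with momentum. Their guarantee holds for every momentum parameter $\beta\in[0,1)$ and every mixture of clipped momentum and clipped gradient. This generality makes the proof difficult. Unless $\beta$ is close to 1, the noise in the momentum is not small. That noise is also correlated with the current iterate, and it passes through a nonlinear map.

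This paper gives a simpler proof of their results.

- We prove the stochastic theorem [13, Theorem 3.2] from a single pathwise inequality. Expectations are taken once, at the end.
- We prove the deterministic theorem [13, Theorem 3.1] by showing that its hypotheses make the algorithm a descent method.
- The two proofs together use four elementary lemmas and import no result from the literature.

**Notations.** Norms are Euclidean for vectors and spectral for matrices. The closed ball of radius $r$ about $x$ is $\mathcal B(x,r)$. We write $\ell(x)=L_0+L_1\|\nabla F(x)\|$ and $\alpha=1-\beta$. Along the iterates, $g_t=\nabla F(x_t)$ and $G_t=\|g_t\|$.

### 1.1 Related Work

**Analyses of clipping.** The closest work is [13], to which the algorithm and both theorems are due. Later analyses treat special cases or different methods.

- Koloskova et al. [4] analyze clipping with an arbitrary threshold, without momentum.
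- Pethick et al. [11] give a short deterministic proof without momentum, in general norms. Their stochastic method clips a momentum estimator and does not include mixed clipping.
- Li and Liu [7] and Mai and Johansson [10] study other clipped momentum methods. They bound a moment of the stochastic gradient itself and let $1-\beta$ shrink with the step size.

Several of these works allow more general noise than we do. We know of no proof other than the original that covers the whole framework of [13].

**Techniques used here.** From [13] we keep the splitting of the momentum into a noise-free part and a noise part of norm at most $\sigma$. Bounding the lag of the momentum by the step length divided by $1-\beta$ is the idea behind the analysis of normalized momentum by Cutkosky and Mehta [2]; see also [13, Appendix C]. Li, Rakhlin and Jadbabaie [6] bound the momentum error of Adam by a pathwise induction.

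Shifting the iterate by a multiple of the momentum is standard for unclipped methods [3, 12, 8]. Smoothness on small balls is used in [14, 13, 5]. Treating small and large gradients separately is common in work on clipping [14, 4], and descent under a relative gradient error is classical [1].

Our contribution is the way these ideas are adapted and combined. We shift by the *noise part only*, which is compatible with clipping, and we control the other part by an invariant that grows with the current gradient.

## 2 Assumptions & Comparisons of Results

### 2.1 Assumptions

The assumptions are those of [13].

**Assumption 2.1.** The gap $\Delta=F(x_0)-\inf F$ is finite.

**Assumption 2.2.** $F$ is $(L_0,L_1)$-smooth.

**Remark 2.3.** As in [13], second derivatives can be avoided by assuming instead that $\|\nabla F(x)-\nabla F(y)\|\le\ell(y)\|x-y\|$ whenever $L_1\|x-y\|\le1$. Our proofs cover this version with the same constants.

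**Assumption 2.4.** For each $x$, we have $\mathbb E_\xi\nabla f(x,\xi)=\nabla F(x)$ and, almost surely, $\|\nabla f(x,\xi)-\nabla F(x)\|\le\sigma$. Each iteration draws a fresh independent sample.

### 2.2 Comparisons of Results

Table 1 compares the two arguments. Section 3.1 checks that our statements contain the original ones.

*Table 1: Ingredients of the two proofs.*

| | Zhang et al. [13] | This paper |
|---|---|---|
| Quantity that telescopes | $F$ plus a momentum energy | $F$, at a shifted point if there is noise |
| Lag of the momentum | sums over two classes of iterations | one invariant |
| Gradient–noise correlation | recursion and a Hessian integral | does not arise |
| Initial terms | bounded separately by $\Delta$ | none |
| Auxiliary lemmas and corollaries | 18 | 4 |

## 3 General Analysis of Clipping

Fix a learning rate $\eta>0$ and a clipping parameter $\gamma>0$. Put $\rho=\gamma/\eta$ and

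$$C(v)=\min\{1,\rho/\|v\|\}\,v,\qquad C(0)=0.$$

The framework of [13] is a clipped form of quasi-hyperbolic momentum [9].

> **Algorithm 1.** Given $x_0$, $m_0$, $\beta\in[0,1)$ and $\nu\in[0,1]$, repeat for $t=0,1,\dots$
>
> $$m_{t+1}=\beta m_t+(1-\beta)\nabla f(x_t,\xi_t),$$
>
> $$x_{t+1}=x_t-\eta\big[\nu\,C(m_{t+1})+(1-\nu)\,C(\nabla f(x_t,\xi_t))\big].$$

In the deterministic setting, $g_t$ takes the place of $\nabla f(x_t,\xi_t)$. The choices $\nu=0$, $\nu=1$ and $0<\nu<1$ give gradient, momentum and mixed clipping. In all cases $\|x_{t+1}-x_t\|\le\gamma$.

### 3.1 Main Results

**Theorem 3.1 (Deterministic setting).** *Suppose Assumptions 2.1 and 2.2 hold and $m_0=\nabla F(x_0)$. Let $\beta\in[0,1)$, $\nu\in[0,1]$, $\gamma\le\frac{1-\beta}{10L_1}$ and $\eta\le\frac{1-\beta}{10L_0}$. Then $F(x_t)$ is non-increasing, and for every $\varepsilon>0$,*

$$\frac1T\sum_{t=1}^T\|\nabla F(x_t)\|\le2\varepsilon\qquad\text{whenever}\qquad T\ge3\Delta\max\Big\{\frac1{\varepsilon^2\eta},\frac{\eta}{4\gamma^2}\Big\}.$$

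This contains [13, Theorem 3.1], where both step-size bounds are smaller by a factor $1.06$, and $25\eta/\gamma^2$ stands in place of $\eta/(4\gamma^2)$.

**Theorem 3.2 (Stochastic setting).** *Suppose Assumptions 2.1, 2.2 and 2.4 hold and $m_0=\nabla F(x_0)$. Let $\beta\in[0,1)$, $\nu\in[0,1]$, $0<\varepsilon\le\sigma/10$, $\gamma/\eta=5\sigma$ and*

$$\gamma\le\min\Big\{1-\beta,\frac\varepsilon\sigma\Big\}\cdot\min\Big\{\frac\varepsilon{L_0},\frac1{50L_1}\Big\}.\tag{1}$$

*Then*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(x_t)\|\le2\varepsilon\qquad\text{whenever}\qquad T\ge\frac{3\Delta}{\varepsilon^2\eta}.$$

Theorem 3.2 of [13] gives the bound $3\varepsilon$ for the same $T$ and $\gamma/\eta$. It assumes $\sigma\ge1$, $\varepsilon\le0.1$ and

$$\gamma\le\frac{\varepsilon}{2\sigma}\min\Big\{\frac{\varepsilon}{1.01L_0},\frac{1-\beta}{1.01L_0},\frac{1-\beta}{25\cdot1.01L_1}\Big\}.$$

These conditions imply $\varepsilon\le\sigma/10$. They also bound $\gamma$ by each of $\frac{\varepsilon^2}{\sigma L_0}$, $\frac{\alpha\varepsilon}{L_0}$, $\frac{\alpha}{50L_1}$ and $\frac{\varepsilon}{50\sigma L_1}$, which is (1). The restatement in [13, Theorem B.15] doubles the two bounds involving $L_0$ and concludes with $2\varepsilon$. It is covered for the same reason.

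With equality in (1) and $\varepsilon$ small, the required number of iterations is $15\Delta L_0\sigma^2\varepsilon^{-4}$.

### 3.2 Proof Sketch

Complete proofs are in Appendices A and B.

**Proof sketch of Theorem 3.1.** In each step, averaging removes a fraction $\alpha$ of the error $m_t-g_t$, while the gradient moves by at most $\alpha G_t/3$. As a result, the inequality $\|m_t-g_t\|\le G_t/2$ propagates from one step to the next. The momentum used in a step therefore points within $30^\circ$ of the gradient. Clipping preserves directions, so the usual descent argument applies.

**Proof sketch of Theorem 3.2.** Write $m_t=\tilde m_t+n_t$, where $\tilde m_t$ averages true gradients and $n_t$ averages noise. The same induction keeps $\tilde m_t$ close to $g_t$. We then follow $F$ along

$$z_t=x_t-\frac{\eta\nu\beta}{1-\beta}\,n_t.$$

Up to the factor $-\eta$, a step of $z_t$ is the fresh noise plus an average of two vectors of the form $C(p+n)-n$, with $p$ close to the gradient and $\|n\|\le\sigma$. If the gradient is small, clipping is inactive and $n$ cancels exactly. If the gradient is large, $n$ is too short to prevent descent. Only the fresh noise needs to be averaged.

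### 3.3 Discussions

Two choices keep the stochastic proof short. First, $n_t$ is bounded even when $m_t$ is very large. Shifting by $n_t$ therefore keeps $z_t$ in a ball on which $F$ is smooth, which the customary shift by $m_t$ need not do.

Second, the one-step inequality holds path by path, so we may center its estimates at the *next* iterate $x_{t+1}$. This gives the average over $t=1,\dots,T$ directly.

## 4 Conclusion

Both convergence theorems of [13] follow from one invariant for the momentum, together with a shift of the iterate when there is noise. Like the original statements, ours use the initialization $m_0=\nabla F(x_0)$ and, in the stochastic setting, almost surely bounded noise. We make no claim under a variance bound alone.

## References

[1] R. G. Carter. On the global convergence of trust region algorithms using inexact gradient information. *SIAM J. Numer. Anal.*, 1991.

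[2] A. Cutkosky and H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.

[3] E. Ghadimi, H. R. Feyzmahdavian and M. Johansson. Global convergence of the heavy-ball method for convex optimization. *ECC*, 2015.

[4] A. Koloskova, H. Hendrikx and S. U. Stich. Revisiting gradient clipping: stochastic bias and tight convergence guarantees. *ICML*, 2023. arXiv:2305.01588.

[5] H. Li, J. Qian, Y. Tian, A. Rakhlin and A. Jadbabaie. Convex and non-convex optimization under generalized smoothness. *NeurIPS*, 2023.

[6] H. Li, A. Rakhlin and A. Jadbabaie. Convergence of Adam under relaxed assumptions. *NeurIPS*, 2023.

[7] S. Li and Y. Liu. High probability analysis for non-convex stochastic optimization with clipping. arXiv:2307.13680, 2023.

[8] Y. Liu, Y. Gao and W. Yin. An improved analysis of stochastic gradient descent with momentum. *NeurIPS*, 2020.

[9] J. Ma and D. Yarats. Quasi-hyperbolic momentum and Adam for deep learning. *ICLR*, 2019.

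[10] V. V. Mai and M. Johansson. Stability and convergence of stochastic gradient clipping: beyond Lipschitz continuity and smoothness. *ICML*, 2021. arXiv:2102.06489.

[11] T. Pethick, W. Xie, M. Erdogan, K. Antonakopoulos, A. Silveti-Falls and V. Cevher. Generalized gradient norm clipping & non-Euclidean $(L_0,L_1)$-smoothness. *NeurIPS*, 2025. arXiv:2506.01913.

[12] T. Yang, Q. Lin and Z. Li. Unified convergence analysis of stochastic momentum methods for convex and non-convex optimization. arXiv:1604.03257, 2016.

[13] B. Zhang, J. Jin, C. Fang and L. Wang. Improved analysis of clipping algorithms for non-convex optimization. *NeurIPS*, 2020. arXiv:2010.02519.

[14] J. Zhang, T. He, S. Sra and A. Jadbabaie. Why gradient clipping accelerates training: a theoretical justification for adaptivity. *ICLR*, 2020. arXiv:1905.11881.

## Appendix A Properties of $(L_0,L_1)$-smooth functions

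**Lemma A.1.** *If $L_1r\le\frac12$ and $\Lambda\ge\ell(x)/(1-L_1r)$, then $\nabla F$ is $\Lambda$-Lipschitz on $\mathcal B(x,r)$. Hence, for $y,y'$ in this ball,*

$$F(y')\le F(y)+\langle\nabla F(y),y'-y\rangle+\frac\Lambda2\|y'-y\|^2.\tag{2}$$

**Proof.** Let $M$ be the maximum of the continuous function $\ell$ on the ball. Then $\nabla F$ is $M$-Lipschitz there, by the mean value inequality or directly from the condition in Remark 2.3. Thus $M\le\ell(x)+L_1Mr$, so $M\le\Lambda$. Integrating along the segment from $y$ to $y'$ gives (2). ∎

## Appendix B Proof of Theorems

Define the noise-free momentum by $\tilde m_0=g_0$ and $\tilde m_{t+1}=\beta\tilde m_t+\alpha g_t$. The next two lemmas serve both settings.

**Lemma B.1.** *Let $\delta_t=c+\theta G_t$ with constants $c,\theta\ge0$. If $\|\tilde m_t-g_t\|\le\delta_t$ and $(1+\theta)\|g_{t+1}-g_t\|\le\alpha\delta_t$, then $\|\tilde m_{t+1}-g_{t+1}\|\le\delta_{t+1}$.*

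**Proof.** Since $\tilde m_{t+1}-g_t=\beta(\tilde m_t-g_t)$,

$$\|\tilde m_{t+1}-g_{t+1}\|\le(1-\alpha)\delta_t+\|g_{t+1}-g_t\|\le\delta_t-\theta\|g_{t+1}-g_t\|\le\delta_{t+1}.\qquad∎$$

**Lemma B.2.** *If $\|v-h\|\le\frac12\|h\|$, then $\langle h,C(v)\rangle\ge\frac56\|h\|\,\|C(v)\|$.*

**Proof.** Squaring the hypothesis gives $2\langle h,v\rangle\ge\frac34\|h\|^2+\|v\|^2\ge\sqrt3\,\|h\|\|v\|$. Now $\sqrt3/2>5/6$, and $C(v)$ is a nonnegative multiple of $v$. ∎

### B.1 Proof of Theorem 3.1

Here $m_t=\tilde m_t$. Let $s_t=\nu\|C(m_{t+1})\|+(1-\nu)\|C(g_t)\|$, so that $\|x_{t+1}-x_t\|\le\eta s_t\le\gamma$. Lemma A.1 applies on $\mathcal B(x_t,\gamma)$ with $\Lambda_t=\frac{10}9\ell(x_t)$.

We claim that $\|m_t-g_t\|\le G_t/2$ for all $t$. This is true at $t=0$. If it is true at $t$, then $\|m_{t+1}-g_t\|\le G_t/2$, and so

$$\min\{\tfrac12G_t,\rho\}\le s_t\le\min\{\tfrac32G_t,\rho\}.\tag{3}$$

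The upper bound and the step-size conditions give

$$\|g_{t+1}-g_t\|\le\Lambda_t\eta s_t\le\tfrac{10}9\big(\tfrac32L_0\eta+L_1\gamma\big)G_t\le\tfrac\alpha3G_t.\tag{4}$$

Lemma B.1 with $c=0$ and $\theta=\frac12$ now gives the claim at $t+1$.

Apply Lemma B.2 with $h=g_t$ to $v=m_{t+1}$ and to $v=g_t$. Together with (2), (4) and (3), this yields

$$F(x_t)-F(x_{t+1})\ge\tfrac56\eta s_tG_t-\tfrac16\eta s_tG_t\ge\tfrac\eta3G_t\min\{G_t,2\rho\}.$$

In particular, $F(x_t)$ is non-increasing. With $\varepsilon'=\min\{\varepsilon,2\rho\}$, the right side is at least $\frac\eta3\varepsilon'(G_t-\varepsilon')$. The condition on $T$ reads $T\ge3\Delta/(\eta\varepsilon'^2)$. Summing over $t=1,\dots,T$ and using $F(x_1)-F(x_{T+1})\le\Delta$, we get

$$\frac1T\sum_{t=1}^TG_t\le\varepsilon'+\frac{3\Delta}{\eta\varepsilon'T}\le2\varepsilon.\qquad∎$$

### B.2 Proof of Theorem 3.2

Recall that $\rho=5\sigma$ and $\varepsilon\le\sigma/10$. We begin with an inequality about fixed vectors.

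**Lemma B.3.** *Let $G=\|g\|$ and $\delta=(50\varepsilon+G)/48$. Suppose $\|h-g\|\le\delta$, $\|p-g\|\le\delta$ and $\|n\|\le\sigma$. Then $u=C(p+n)-n$ satisfies*

$$\langle h,u\rangle-\frac{\varepsilon\delta}5\Big(1+\frac{\|u\|^2}{\sigma^2}\Big)\ge2\varepsilon G-\frac{11}3\varepsilon^2.\tag{5}$$

**Proof.** Put $v=p+n$.

*Case $G\le3\sigma$.* Then $\delta\le\sigma/6$ and $\|v\|\le5\sigma$, so $u=p$. We have

$$2\langle h,p\rangle=G^2+\|h+p-g\|^2-\|h-g\|^2-\|p-g\|^2\ge G^2-2\delta^2.$$

Also $\varepsilon\delta/(5\sigma^2)\le1/300$. So the left side of (5) is at least

$$\frac{G^2}2-\delta^2-\frac{\varepsilon\delta}5-\frac{(G+\delta)^2}{300}\ \ge\ 0.49G^2-0.1\varepsilon G-1.3\varepsilon^2,$$

as one sees by substituting $\delta$ and comparing the three coefficients. The last expression equals $(0.7G-1.5\varepsilon)^2+2\varepsilon G-3.55\varepsilon^2$, which proves (5).

*Case $G>3\sigma$.* Then $\delta\le G/18$, so

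$$\|h\|\ge\tfrac{17}{18}G,\qquad\|v-h\|\le2\delta+\sigma\le\tfrac49G\le\tfrac12\|h\|,\qquad\|v\|\ge G-\delta-\sigma\ge\tfrac95\sigma.$$

Hence $\|C(v)\|\ge\frac95\sigma$, and Lemma B.2 gives $\langle h,u\rangle\ge\frac32\sigma\|h\|-\sigma\|h\|\ge4\varepsilon G$. Since $\|u\|\le6\sigma$, the term subtracted on the left of (5) is at most $\frac{37}5\varepsilon\delta\le\varepsilon G$. ∎

**Proof of the theorem.** Set

$$R=\frac\gamma\alpha,\qquad\Lambda_t=\frac{50}{49}\ell(x_t),\qquad\delta_t=\frac{50\varepsilon+G_t}{48}.$$

By (1), $L_1R\le1/50$, so Lemma A.1 applies on $\mathcal B(x_t,R)$ with constant $\Lambda_t$. Condition (1) also gives

$$\Lambda_t\gamma\le\tfrac{48}{49}\min\{\alpha,\varepsilon/\sigma\}\,\delta_t.\tag{6}$$

*Step 1: the two parts of the momentum.* We have $\|g_{t+1}-g_t\|\le\Lambda_t\gamma$. By (6) and Lemma B.1 with $\theta=1/48$, induction gives

$$\|\tilde m_t-g_t\|\le\delta_t\quad\text{for all }t.\tag{7}$$

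Let $\zeta_t=\nabla f(x_t,\xi_t)-g_t$ and $n_t=m_t-\tilde m_t$. Then $n_0=0$ and $n_{t+1}=\beta n_t+\alpha\zeta_t$. Hence, almost surely, $\|n_t\|\le\sigma$ for all $t$.

*Step 2: the shifted iterate.* Let $z_t=x_t-\frac{\eta\nu\beta}\alpha n_t$. Since $\frac\beta\alpha(n_{t+1}-n_t)=\zeta_t-n_{t+1}$, we have $z_{t+1}=z_t-\eta(u_t+\zeta_t)$, where

$$u_t=\nu\big[C(\tilde m_{t+1}+n_{t+1})-n_{t+1}\big]+(1-\nu)\big[C(g_t+\zeta_t)-\zeta_t\big].\tag{8}$$

For every $t$, we have $\|z_t-x_t\|\le\beta R$ and $\|x_t-x_{t+1}\|\le\alpha R$. So $x_t$, $z_t$ and $z_{t+1}$ all lie in $\mathcal B(x_{t+1},R)$.

By (6), $\Lambda_{t+1}R\le\delta_{t+1}$. Therefore $h_t:=\nabla F(z_t)$ and $g_t$ are within $\delta_{t+1}$ of $g_{t+1}$. By (7), so is $\tilde m_{t+1}$. Thus Lemma B.3, with $g=g_{t+1}$ and $h=h_t$, applies to both brackets in (8). The left side of (5) is concave in $u$, so (5) holds for $u_t$ as well.

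*Step 3: summation.* By (6), $\Lambda_{t+1}\eta\le\varepsilon\delta_{t+1}/(5\sigma^2)$. Also $\frac12\|u_t+\zeta_t\|^2\le\sigma^2+\|u_t\|^2$. Inequalities (2) and (5) now give, almost surely,

$$\begin{aligned}\frac{F(z_t)-F(z_{t+1})}\eta&\ge\langle h_t,u_t+\zeta_t\rangle-\frac{\varepsilon\delta_{t+1}}5\Big(1+\frac{\|u_t\|^2}{\sigma^2}\Big)\\&\ge2\varepsilon G_{t+1}-\frac{11}3\varepsilon^2+\langle h_t,\zeta_t\rangle.\end{aligned}$$

All terms are integrable, because $x_t$ and $z_t$ lie in $\mathcal B(x_0,t\gamma+R)$. The vector $h_t$ is determined by $\xi_0,\dots,\xi_{t-1}$, so $\mathbb E\langle h_t,\zeta_t\rangle=0$. Sum over $t=0,\dots,T-1$, take expectations, and use $z_0=x_0$:

$$\frac1T\sum_{t=1}^T\mathbb E\,G_t\le\frac{11}6\varepsilon+\frac{\Delta}{2\varepsilon\eta T}\le\frac{11}6\varepsilon+\frac16\varepsilon=2\varepsilon.\qquad∎$$
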